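# A Short Proof of the Buy-in-Bulk Label Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are cheaper in bulk, an active learner may prefer a few large batches to many single queries. Yang and Carbonell bounded the number of labels that suffice when only $k$ batches are allowed. In this work, we give a short proof of their bound that takes nothing from learning theory except Sauer's lemma. Each batch is assigned a relative error. An exponential moment of the sum of these errors is at most the $k$th power of the growth function, while their product telescopes. The bound then follows from the arithmetic-geometric mean inequality and a single use of Markov's inequality, with an explicit constant and a better dependence on the confidence. The same moment inequality also yields their bound under Tsybakov noise.

## 1 Introduction

Many sources of labels, such as laboratory assays or panels of experts, charge a set-up fee each time they are consulted. It is therefore useful to know how many extra labels an active learner needs if it may consult the source only $k$ times. Yang and Carbonell [1] answered this question for a batch version of the CAL algorithm [2], building on the disagreement-based analysis of sequential active learning [3, 4]. Their main result, Theorem 3.1 of [1], states that in the realizable case

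$$O\left(k\,\epsilon^{-1/k}\,\theta(\epsilon)^{1-1/k}\,\big(d\log(1/\epsilon)+\log(1/\delta)\big)\right) \tag{1}$$

labels suffice for error rate $\epsilon$ with probability $1-\delta$. Later work has analyzed other batch methods (e.g., [5]), but the proof in [1] is the only proof of (1) that we know of.

That proof applies the PAC bound for consistent classifiers (see [6]) to each batch. It then takes a union bound, unrolls a recurrence truncated at $\epsilon$, and solves an implicit inequality for the batch size. Much of the work lies inside the PAC bound, whose usual proof combines a ghost sample, a Chebyshev or Chernoff estimate, random swaps, and Sauer's lemma. Since (1) with $k=1$ *is* the PAC bound, every proof must either import it or prove it.

We prove (1) for all $k$ at once, keeping only the ghost sample, the swaps, and Sauer's lemma. There is no appeal to a generalization bound, no Chebyshev or Chernoff estimate for the ghost sample, no union bound over batches, and no recurrence or implicit inequality to solve. The complete argument consists of Lemma 3.1 and the proof of Theorem 3.2.

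Lemma 3.1 combines familiar ideas. The ghost sample is due to Vapnik and Chervonenkis [7]. Removing it by conditional expectation, instead of by a tail estimate, is the approach of Panchenko [8] and Catoni [9], and the latter's exponential moment bounds are the closest precedent we know. Using factors $1+u$ in place of $e^u$ is standard in online prediction and in testing by betting [10, 11]. The benefit of the combination is that the average over swaps equals exactly $1$, so it does not need to be estimated.

## 2 Definitions and Notation

We use the setting of [1]. Let $\mathbb C$ be a set of classifiers $h:\mathcal X\to\{-1,+1\}$ with VC dimension $1\le d<\infty$. The examples $Z_t=(X_t,Y_t)$, $t\geq1$, are independent with distribution $\mathcal D_{XY}$, whose marginal on $\mathcal X$ is $\mathcal D_X$. The learner sees the $X_t$ and may request up to $n$ of the $Y_t$. Write $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$, and write $\mathrm{er}(h;Q)$ for the fraction of a labeled sample $Q$ that $h$ misclassifies. The Bayes classifier $h^*$ is assumed to lie in $\mathbb C$.

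Throughout, $\epsilon,\delta\in(0,1)$, $1\le k\le n$, $\log x=\max\{1,\ln x\}$, and $0^0=1$. We make the customary assumption that the sets and suprema below are measurable.

Let $\mathrm{DIS}(V)$ be the set of points on which two members of $V\subseteq\mathbb C$ differ, and let $\mathrm B(h^*,r)=\{h\in\mathbb C:\mathcal D_X(h\ne h^*)\le r\}$.

**Definition 2.1.** [3, 4] *The disagreement coefficient is*

$$\theta(\epsilon)=\sup_{r>\epsilon}\frac{\mathcal D_X(\mathrm{DIS}(\mathrm B(h^*,r)))}{r}.$$

Thus $\theta(\epsilon)\le1/\epsilon$. Also $\mathcal D_X(\mathrm{DIS}(\mathrm B(h^*,r)))\le\theta(\epsilon)r$ for every $r>\epsilon$, and by monotonicity for $r=\epsilon$ as well.

Let $\Pi(m)$ be the largest number of ways in which $\mathbb C$ labels $m$ points. The one result we quote is Sauer's lemma [12], which is the first inequality in

$$\Pi(m)\le\sum_{i=0}^d\binom mi\le t^{-d}(1+t)^m\le t^{-d}e^{tm}\qquad(0<t\le1). \tag{2}$$

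## 3 The Realizable Case: k-batch CAL

In this section $\mathrm{er}(h^*)=0$. The method of [1] is the following.¹

---

Algorithm: $k$-batch CAL$(n)$

1. Let $M\leftarrow\lfloor n/k\rfloor$ and $V_0\leftarrow\mathbb C$
2. For $b=1,\dots,k$
3. &emsp; Request the labels of the next $M$ examples that fall in $\mathrm{DIS}(V_{b-1})$, forming $Q_b$
4. &emsp; $V_b\leftarrow\{h\in V_{b-1}:\mathrm{er}(h;Q_b)=0\}$
5. Return any $\hat h\in V_k$

---

¹ *The pseudocode in [1] starts its batch counter at 2. We use $k$ batches, as the proof there does. If $\mathrm{DIS}(V_{b-1})$ has probability zero, the batch cannot be filled, and by convention it is skipped with $V_b=V_{b-1}$.*

For a single function $w$ with mean $Pw$, the product of $1+Pw-w(Z_i)$ over an iid sample has expectation $1$. The lemma says that a supremum over $\mathbb C$ costs only the growth function.

**Lemma 3.1.** *Let $Z_1,\dots,Z_m$ be iid from any distribution $P$ on $\mathcal X\times\{-1,+1\}$. Let $w_h(x,y)=\phi(h(x),x,y)$, where $\phi$ takes values in an interval of length $1$. Then*

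$$\mathbb E\sup_{h\in\mathbb C}\prod_{i=1}^m\big(1+Pw_h-w_h(Z_i)\big)\le\Pi(2m).$$

*Proof.* Let $Z_1',\dots,Z_m'$ be an independent copy of the sample. Each product above is the expectation over this copy of $\prod_i(1+w_h(Z_i')-w_h(Z_i))$. Swapping $Z_i$ with $Z_i'$ preserves the joint distribution and negates the $i$th difference. So, with independent uniform signs $\sigma_i$, the left side is at most

$$\mathbb E\sup_{h\in\mathbb C}\prod_{i=1}^m\Big(1+\sigma_i\big(w_h(Z_i')-w_h(Z_i)\big)\Big).$$

Given the $2m$ examples, these products form at most $\Pi(2m)$ distinct functions of the signs. Each is nonnegative with mean $1$, and their maximum is at most their sum. $\square$

**Theorem 3.2.** *In the realizable case, let $A=\epsilon^{-1/k}\theta(\epsilon)^{1-1/k}$. For any*

$$n\ge7A\big(kd\log(4A)+\log(1/\delta)\big),$$

*with probability at least $1-\delta$, every classifier that $k$-batch CAL$(n)$ may return has error rate at most $\epsilon$.*

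Since $A\le1/\epsilon$, this implies (1) for every $k$.

*Proof.* Let $p_b=\mathcal D_X(\mathrm{DIS}(V_b))$ and $r_b=\sup_{h\in V_b}\mathrm{er}(h)$. Define the relative error of batch $b$ as $x_b=r_b/p_{b-1}$, with $0/0=0$. Since $h^*$ is never removed, members of $V_{b-1}$ err only inside $\mathrm{DIS}(V_{b-1})$, so $x_b\in[0,1]$.

Given the earlier batches, $Q_b$ is iid from the distribution $P$ obtained by conditioning on $X\in\mathrm{DIS}(V_{b-1})$. Apply Lemma 3.1 with $w_h(x,y)=\mathbb I[h(x)\ne y]$. For $h\in V_b$ the product equals $(1+\mathrm{er}(h)/p_{b-1})^M$. Since $2^x\le1+x$ on $[0,1]$, the conditional expectation of $2^{Mx_b}$ is at most $\Pi(2M)$ (trivially so for a skipped batch). Hence

$$\mathbb E\,2^{M(x_1+\dots+x_k)}\le\Pi(2M)^k. \tag{3}$$

If $r_k>\epsilon$, then every $r_b>\epsilon$, and $V_b\subseteq\mathrm B(h^*,r_b)$ gives $p_b\le\theta(\epsilon)r_b$. Therefore

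$$\frac{x_1+\dots+x_k}{k}\ \ge\ (x_1\cdots x_k)^{1/k}=\left(\frac{r_k}{p_0}\prod_{b=1}^{k-1}\frac{r_b}{p_b}\right)^{1/k}>\ \frac1A. \tag{4}$$

This is impossible if $A\le1$, so assume $A>1$. By Markov's inequality, then (2) with $t=1/(4A)$ and $\ln2-\frac12>\frac16$,

$$\mathbb P(r_k>\epsilon)\le\left(\Pi(2M)\,2^{-M/A}\right)^k\le(4A)^{kd}\,e^{-kM/(6A)}.$$

This is at most $\delta$, because $kM\ge n-k\ge6A(kd\log(4A)+\log(1/\delta))$. $\square$

Inequality (4) explains the form of the tradeoff: $A$ is the geometric mean of one factor $1/\epsilon$ and $k-1$ factors $\theta(\epsilon)$. At $k=1$, the theorem is the classical bound for passive learning. At $k=\lceil\log(1/\epsilon)\rceil$, we have $A\le e\bar\theta$ with $\bar\theta=\max\{1,\theta(\epsilon)\}$, and the bound becomes

$$O\Big(\bar\theta\,\big(d\log(\bar\theta)\log(1/\epsilon)+\log(1/\delta)\big)\Big).$$

The refinement from $d\log(1/\epsilon)$ to $d\log\bar\theta$ per batch was anticipated in [1]. In addition, $\log(1/\delta)$ is no longer multiplied by $k$, since (3) lets good batches compensate for bad ones.

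## 4 Tsybakov Noise: k-batch Robust CAL

The same lemma and a weighted form of (4) give the noisy counterpart of (1), which is Theorem 4.2 of [1]. Write $\Delta(h)=\mathrm{er}(h)-\mathrm{er}(h^*)$, and let $\Delta_m(h)$ be the corresponding difference of empirical error rates on $Z_1,\dots,Z_m$.

**Definition 4.1.** [13] *The Tsybakov noise condition with parameters $c_2>0$ and $\alpha\in[0,1]$ requires that $\mathcal D_X(h\ne h^*)\le c_2\Delta(h)^\alpha$ for all $h\in\mathbb C$.*

As in [1], set

$$\mathcal E_m=c_3\left(\frac{\ell(m)}m\right)^{\frac1{2-\alpha}},\qquad\ell(m)=d\log(m/d)+\log(km/\delta).$$

The constant $c_3$ is left unspecified in [1]. We allow any fixed $c_3\ge1024a$, where $a=\max\{1,c_2\}$.

---

Algorithm: $k$-batch Robust CAL$(n)$

Run $k$-batch CAL$(n)$, letting $T_b$ be the number of examples scanned to fill batch $b$, and replacing Step 4 by

$$V_b\leftarrow\Big\{h\in V_{b-1}:\frac M{T_b}\Big(\mathrm{er}(h;Q_b)-\min_{g\in V_{b-1}}\mathrm{er}(g;Q_b)\Big)\le\mathcal E_{T_b}\Big\}.$$

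---

The analysis in [1] imports a fast-rate bound for passive learning. Bounds of this type are known through localization [14], shifted symmetrization [15], or relative VC inequalities [16]. The one we need follows from Lemma 3.1 by a different choice of $w_h$.

**Lemma 4.2.** *Under Tsybakov noise, with probability at least $1-\delta/(2k)$, all $m\ge1$ and $h\in\mathbb C$ satisfy $\Delta(h)\le2\Delta_m(h)+\mathcal E_m$.*

*Proof.* Fix $m$. The claim is trivial if $\mathcal E_m\ge3$. Otherwise let $\lambda=\mathcal E_m^{1-\alpha}/(64a)\le1/4$. Take $P=\mathcal D_{XY}$ and, suppressing the dependence on $h$, put

$$f=\mathbb I[h(x)\ne y]-\mathbb I[h^*(x)\ne y],\qquad v=Pf^2,\qquad u=\lambda(\Delta-f),\qquad w=\lambda f-2\lambda^2f^2.$$

Then $|u|,|w|\le1/2$ and $u^2\le2\lambda^2(f^2+v)$. Using $1+u+u^2\ge e^u\ge1/2$, and $1-s\ge e^{-2s}$ for $s\in[0,1/2]$, we get

$$1+Pw-w\ \ge\ 1+u+u^2-4\lambda^2v\ \ge\ e^u(1-8\lambda^2v)\ \ge\ e^{u-16\lambda^2v}.$$

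Lemma 3.1 now gives $\mathbb E\sup_h\exp\big(m\lambda(\Delta-\Delta_m-16\lambda v)\big)\le\Pi(2m)$. By (2) with $t=\min\{1,d/m\}$, we have $\ln(4km^2\Pi(2m)/\delta)\le4\ell(m)$. So by Markov's inequality, except with probability $\delta/(4km^2)$, every $h$ satisfies

$$\Delta-\Delta_m\ \le\ 16\lambda v+\frac{4\ell(m)}{\lambda m}\ \le\ \frac{\Delta^\alpha\mathcal E_m^{1-\alpha}}4+\frac{\mathcal E_m}4\ \le\ \frac{\Delta+\mathcal E_m}2.$$

The middle step uses $v\le a\Delta^\alpha$ and $c_3\ge1024a$. Rearrange, and sum the failure probabilities over $m$. $\square$

**Theorem 4.3.** *Under Tsybakov noise, let $\beta=\frac\alpha{2-\alpha}$, $\bar\beta=\sum_{i=0}^{k-1}\beta^i$, $\Theta=c_2\theta(c_2\epsilon^\alpha)$, and*

$$A=\epsilon^{-(2-\alpha)/\bar\beta}\,\Theta^{1-\beta^{k-1}/\bar\beta},\qquad L=d\log(1/\epsilon)+\log(k/\delta).$$

*There is a constant $C$, depending only on $c_3$, such that for any $n\ge CkAL$, with probability at least $1-\delta$, every classifier $\hat h$ that $k$-batch Robust CAL$(n)$ may return has $\Delta(\hat h)\le\epsilon$.*

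This implies Theorem 4.2 of [1]. The logarithmic factor there is at least $L$, and its exponent $(1+\beta\bar\beta-\beta^k)/\bar\beta$ equals $1$.

*Proof.* Let $p_b=\mathcal D_X(\mathrm{DIS}(V_b))$ and $r_b=\sup_{h\in V_b}\Delta(h)$. The examples following batch $b-1$ are iid given the past. So with probability at least $1-\delta/2$, the conclusion of Lemma 4.2 holds for each of these $k$ sequences. We work on this event.

Members of $V_{b-1}$ agree on the unqueried examples. The update therefore keeps exactly those $h$ with $\Delta_{T_b}(h)-\min_{g\in V_{b-1}}\Delta_{T_b}(g)\le\mathcal E_{T_b}$, where $\Delta_{T_b}$ is computed on the examples scanned for batch $b$. Lemma 4.2 bounds the minimum below by $-\mathcal E_{T_b}/2$, so $h^*$ survives every batch. Every survivor then has $\Delta_{T_b}(h)\le\mathcal E_{T_b}$, and the lemma gives $r_b\le3\mathcal E_{T_b}$.

Suppose $r_k>\epsilon$. Then every $r_b>\epsilon$, and $V_b\subseteq\mathrm B(h^*,c_2r_b^\alpha)$ gives $p_b\le\Theta r_b^\alpha$. The relative errors $x_b=r_b^{2-\alpha}/p_{b-1}\in(0,1]$ satisfy

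$$\prod_{b=1}^kx_b^{\beta^{k-b}}=\frac{r_k^{2-\alpha}}{p_0^{\beta^{k-1}}}\prod_{b=1}^{k-1}\left(\frac{r_b^\alpha}{p_b}\right)^{\beta^{k-1-b}}>A^{-\bar\beta}.$$

Hence some $x_b>1/A$, and we may again assume $A>1$.

We show that this batch filled unusually quickly. Write $\ell=\ell(T_b)$ and $K=9c_3^2/\epsilon^2$. From $r_b\le3\mathcal E_{T_b}$ we have $T_br_b^{2-\alpha}\le9c_3^2\ell$, and in particular $T_b\le K\ell$. Since $\log(st)\le\ln s+t$ for $s\ge e$ and $t>0$,

$$\ell\le\big(d\ln(4K)+\ell/4\big)+\big(\ln(4Kk/\delta)+\ell/4\big),$$

so $\ell=O(L)$. As $M\ge n/(2k)\ge CAL/2$, for large enough $C$ we obtain

$$T_b\,p_{b-1}<A\,T_br_b^{2-\alpha}\le9c_3^2A\ell\le M/e^2.$$

It remains to bound the unconditional probability that some batch fills this quickly. Given the past, the chance that $M$ of the next $j$ examples fall in $\mathrm{DIS}(V_{b-1})$ is at most $\binom jMp_{b-1}^M\le(ejp_{b-1}/M)^M$. Taking $j=\lfloor M/(e^2p_{b-1})\rfloor$ and summing over $b$ bounds that probability by $ke^{-M}\le\delta/2$. $\square$

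Note: inequality (1) of [1] bounds the deviations of all pairs of classifiers by $\mathcal E_m$. For $\alpha>0$ it has to be understood in a localized sense, since a fixed pair can fluctuate at the rate $m^{-1/2}$. Lemma 4.2 provides the one-sided form that the algorithm requires.

## 5 The Total Cost of Learning

Suppose a batch of $m$ labels costs $c(m)$, where $c$ is nondecreasing and $c(sm)\le s\,c(m)$ for $s,m\ge1$. Recall that $\bar\theta=\max\{1,\theta(\epsilon)\}$.

**Corollary 5.1.** *In the realizable case, $k$-batch CAL with $k=\lceil\log(1/\epsilon)\rceil$ and a suitable budget attains error rate at most $\epsilon$, with probability at least $1-\delta$, at total cost*

$$O\left(c\left(\bar\theta\Big(d\log\bar\theta+\frac{\log(1/\delta)}{\log(1/\epsilon)}\Big)\right)\log(1/\epsilon)\right).$$

*Proof.* In Theorem 3.2 we have $A\le e\bar\theta$, so we may take $n=kM$ with $M=\lceil7e\bar\theta(d\log(4e\bar\theta)+\log(1/\delta)/k)\rceil$. The cost is at most $k\,c(M)$. $\square$

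This is within the bound that Theorem 5.1 of [1] gives for a different method, Cost-Adaptive CAL. That method has the advantage of choosing its batch sizes without knowing $\epsilon$ or $\theta(\epsilon)$, and we do not reanalyze it here.

## 6 Conclusions

The tradeoff between batches and labels rests on two facts about the relative errors of the batches. Symmetrization makes them small on average, and the disagreement coefficient makes their geometric mean large whenever the learner fails. In the realizable case, comparing these two facts is the whole proof.

Inequality (3) does not involve the disagreement coefficient, which enters only through (4). Other measures of the disagreement region, such as the version space compression size [17], have sharpened the analysis of sequential CAL. It would be interesting to know whether they can be combined with (3) to give sharper tradeoffs for batches.

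## References

[1] L. Yang and J. Carbonell. Buy-in-bulk active learning. *Advances in Neural Information Processing Systems 26*, 2229–2237, 2013.

[2] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

[3] S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.

[4] S. Hanneke. Rates of convergence in active learning. *Annals of Statistics*, 39, 2011.

[5] C. Gentile, Z. Wang, and T. Zhang. Fast rates in pool-based batch active learning. arXiv:2202.05448, 2022.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[7] V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16, 1971.

[8] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability*, 31, 2003.

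[9] O. Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

[10] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[11] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 86, 2024.

[12] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 13, 1972.

[13] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32, 2004.

[14] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

[15] N. Zhivotovskiy and S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.

[16] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

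[17] Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. arXiv:1404.1504, 2014.
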